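# Individual Move Limits in Successive Linear Programming: False Convergence, a Sharp Threshold and a Convergent Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang proved convergence of successive linear programming (SLP) with one common move limit. In practice each variable often has its own limit, which is reduced when the variable oscillates. We show that a large class of such rules admits no general convergence theorem. Consider any rule that multiplies the limit of a variable by a bounded factor computed from that variable's own relative steps, treats the two directions alike, and restarts after a fixed number of zero steps. If the rule can drive a limit to zero, then on some linear program SLP converges to a nonoptimal point, although every subproblem has a unique solution. If the rule favors persistent motion, it also fails when protected by a ratio test, on a convex $C^1$ problem. For the usual rule, which multiplies a limit by $b$ at each reversal, we find a sharp threshold. Among linearly constrained runs that converge with an eventually constant active set, the limit is always stationary if and only if $b\ge 4/5$. Finally, we give an individual rule based on reduced costs. For nonlinear programs with Lipschitz gradients on a polytope, it always produces a stationary limit point of the exact penalty function.

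## KEY WORDS

Successive linear programming; move limits; false convergence; exact penalty function; linear subproblem; reduced costs

## §1 Introduction

We consider the problem

$$\min F(x)\quad\text{s.t.}\quad G_i(x)=0\ (i\in\mathcal E),\qquad G_i(x)\le 0\ (i\in\mathcal I),\qquad x\in\Omega, \tag{1.1}$$

where $\Omega$ is a nonempty polytope. Each of $F$ and $G_i$ is the sum of a $C^1$ function of $x_1,\dots,x_n$ and a linear function. We call $x_1,\dots,x_n$ the nonlinear variables and the others the linear variables. The SLP method of Griffith and Stewart [1] linearizes the functions and solves the resulting linear program, with a move limit on each nonlinear variable.

Zhang [2] observed that neither this method nor its successor [3] had a general convergence proof, and suspected that they were not robust. He then proved that a modified method has a stationary limit point. That method uses a single limit, adjusted by comparing actual and predicted reductions of an exact penalty function. It was developed further in [4], and complexity bounds for methods of this type are given in [5].

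Individual limits have nevertheless remained in use. The documented default in Xpress SLP halves the limit of a variable when two successive changes have opposite signs, and enlarges it after three successive steps to the limit in one direction [6]. Similar sign tests govern the method of moving asymptotes [7] and Rprop [8]. There is a simple argument in their favor. A limit shrinks only when its variable oscillates, so a variable that needs to move should keep its freedom to do so.

We show that this argument fails in the presence of constraints, and that the failure is not confined to one rule or one choice of parameters. The *step rules* of §3 are the bounded, symmetric, multiplicative rules that look only at a variable's own relative steps and restart after a fixed number of zero steps.

1. **Every step rule that can drive a limit to zero converges falsely on some linear program** (Theorem 4.3). For rules that use only signs and contacts with the limits, this happens from a relatively open set of feasible starting points.
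2. **A ratio test does not rescue a step rule that favors persistent motion** (Theorem 4.4). This includes rules that never shrink a limit individually. The example is convex and $C^1$, so Zhang's method converges on it in the sense of [2].
3. **For the usual reversal rule, the shrink factor $4/5$ is sharp** (Theorem 5.3). This concerns linear constraints and convergent runs whose active set is eventually constant. Every smaller factor, including $1/2$, fails on an open set of data.
4. **An individual rule can converge if it uses reduced costs** (Theorem 6.1). With Lipschitz gradients, the rule we give has a stationary limit point without using objective values or rejecting steps. With a small parameter, a run converging to a point that satisfies a Łojasiewicz inequality of exponent $1/2$ has a linear rate.

The examples are large and specially constructed. They show what cannot be proved, and say nothing about how often failure occurs. Commercial codes also contain tolerances and other devices that we do not model.

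We know of no earlier form of the first three results. Self-similar counterexamples have a long history, including Wolfe's example of zigzagging [9] and the cycling examples of Hall and McKinnon [10]. The analysis of Rprop in [11] takes step sizes proportional to a gradient norm and does not treat the oscillation rule. Our last result borrows the accumulating denominator of AdaGrad [12]. The closest earlier methods are the objective-function-free methods of [13, 14]. Those of [14] already treat general constraints, with a common AdaGrad-type step size.

Section 2 collects two facts about the subproblem, and §3 defines the algorithm and the rules. The four results are proved in §§4–6.

## §2 Preliminary Results on the Penalty Function and the Subproblem

As in [2], we fix weights $\omega_i>0$ and minimize over $\Omega$ the function

$$P(x)=F(x)+\sum_{i\in\mathcal E}\omega_i|G_i(x)|+\sum_{i\in\mathcal I}\omega_i\max(0,G_i(x)).$$

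Let $R(x,d)$ be obtained from $P(x+d)$ by linearizing $F$ and the $G_i$ at $x$. A point $x\in\Omega$ is *stationary* if $d=0$ minimizes $R(x,d)$ subject to $x+d\in\Omega$. Equivalently, $0\in\partial P(x)+N_\Omega(x)$, where $\partial P$ is the generalized gradient and $N_\Omega$ is the normal cone. See [2, §2] for the relation to Kuhn–Tucker points of (1.1).

Given limits $\alpha=(\alpha_1,\dots,\alpha_n)>0$, the subproblem is the linear program

$$\min R(x,d)\quad\text{s.t.}\quad x+d\in\Omega,\qquad |d_i|\le\alpha_i\quad(i=1,\dots,n). \tag{2.1}$$

Let $\Delta R\ge0$ be $P(x)$ minus its optimal value, and let $\chi(x)$ be the value of $\Delta R$ when all $\alpha_i=1$. The function $\chi$ is continuous on $\Omega$ and vanishes exactly at the stationary points.

Take any optimal dual solution of (2.1). Let $r_i\ge0$ be the sum of the multipliers of the two constraints $\pm d_i\le\alpha_i$. We call $r_i$ the *price* of the $i$th limit.

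**Proposition 2.1** For every $d$ with $x+d\in\Omega$,

$$P(x)-\Delta R\le R(x,d)+\sum_i r_i(|d_i|-\alpha_i). \tag{2.2}$$

In particular, $\sum_i\alpha_ir_i\le\Delta R$ and $\chi(x)\le\Delta R+\sum_ir_i$.

*Proof.* Inequality (2.2) is linear programming duality with only the limits dualized. The two consequences follow by taking $d=0$ and by taking the $d$ that defines $\chi(x)$. ∎

The next fact is classical; compare [15]. We need it uniformly in the right-hand side, since the limits will tend to zero.

**Proposition 2.2** For a matrix $A$ and a vector $c$ there is $\delta>0$ with the following property. If $\|c'-c\|<\delta$, then for every $h$, each minimizer of $c'z$ on $\{z:Az\le h\}$ also minimizes $cz$ on this set.

*Proof.* Subsets of the rows of $A$ generate finitely many closed cones. Take $\delta$ smaller than the distance from $-c$ to each such cone that does not contain it. At a minimizer for $c'$, the cone of the active rows contains $-c'$, and hence contains $-c$. ∎

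## §3 Successive Linear Programming with Individual Move Limits

**SLP Algorithm**

1° Choose $x^0\in\Omega$ and $\alpha^0>0$. Set $k=0$.

2° Solve (2.1) with $x=x^k$ and $\alpha=\alpha^k$, obtaining $d^k$, $\Delta R^k$ and $r^k$.

3° Set $x^{k+1}=x^k+d^k$.

4° Compute each $\alpha_i^{k+1}$ by the chosen rule. Increase $k$ by one and return to 2°.

The *relative step* of variable $i$ is $u_i^k=d_i^k/\alpha_i^k\in[-1,1]$. We put $d^{-1}=0$ and $u^{-1}=0$. A *word* is a finite sequence of numbers in $[-1,1]$. Juxtaposition denotes concatenation, and powers denote repetition.

**Step rules.** A step rule has the form

$$\alpha_i^{k+1}=\varphi(u_i^0u_i^1\cdots u_i^k)\,\alpha_i^k,$$

where the function $\varphi$ on nonempty words satisfies:

(R1) $0<\varphi\le\bar\varphi$ for some constant $\bar\varphi$, and $\varphi(-U)=\varphi(U)$.

(R2) There is $q\ge1$ such that $\varphi(U0^qV)=\varphi(V)$ for every word $U$, possibly empty, and every nonempty word $V$.

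No continuity is required. Any bounded, positive, even function of the last $q$ relative steps, padded initially with zeros, defines a step rule. So do the usual counters that are reset by a zero step. Predetermined limits such as $1/(k+1)$ violate (R2), and we claim nothing about them.

A step rule is *shrinking* if $\inf_k\alpha^k=0$ along some infinite sequence of relative steps. This is a minimal requirement. Without it, the algorithm applied to $\min x^2$ on an interval can converge only by landing exactly on the minimizer.

**Reversal rules.** A reversal rule with factor $b\in(0,1)$ sets $\alpha_i^{k+1}=b\alpha_i^k$ if $d_i^kd_i^{k-1}<0$. Otherwise it sets $\alpha_i^{k+1}\ge\alpha_i^k$, with equality unless $u_i^k=u_i^{k-1}=\pm1$. In that last case the expansion is arbitrary. The update quoted from [6] is a reversal rule with $b=1/2$, and also a shrinking step rule.

**The price rule.** Fix $b\in(0,1)$ and $\theta>0$, and set

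$$v_i^k=\alpha_i^kr_i^k,\qquad V_i^k=\sum_{j\le k}v_i^j,\qquad (\alpha_i^{k+1})^2=b^2(\alpha_i^k)^2+\frac{\theta\,v_i^k}{1+V_i^k}. \tag{3.1}$$

This rule also uses only the record of variable $i$.

## §4 False Convergence of Step Rules

The idea is to let many pairs of variables take turns as the bottleneck. A pair first gets ahead of what the objective requires. While it is ahead, its two members move in opposite directions, which shrinks their limits without changing their sum. When the pair is needed again, its limits are smaller than they were at its previous turn.

Fix a step rule. A *block* is a word ending in $0^q$. Suppose a variable starts with limit $1$ and performs a block. We call its final limit the *factor* of the block, and its net movement the *displacement*. By (R2), a variable that has completed a block behaves like a new variable. By (R1), the blocks $B$ and $-B$ produce the same limits.

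Let $a_0=1,a_1,a_2,\dots$ be the limits along the sequence $1,1,1,\dots$. The two lemmas below assume that there are a block $B$ of length $|B|$ and factor $\beta$, a number $\lambda_0$, and integers $1\le t_0<H$, such that

$$\beta^{1/|B|}<\lambda_0<1,\qquad \sum_{t=t_0}^{H-1}a_t>\lambda_0^{t_0}\sum_{t=0}^{H-1}a_t. \tag{4.1}$$

**Lemma 4.1** Under (4.1) there are $\lambda\in(0,\lambda_0]$ and two blocks of a common length $T$ and a common factor $\lambda^T$, both beginning with $1^H$, with the following property. Let two variables start with limit $1$ and repeat these blocks forever. Normalize their positions $y(t),y'(t)$ to tend to zero. Then there are $w,w'>0$ and $t_*\in\{1,\dots,H-1\}$ such that, for all $t\ge0$,

$$wy(t)+w'y'(t)+\lambda^t\ge0,\quad\text{with equality exactly when } t\equiv t_*\pmod T. \tag{4.2}$$

*Proof.* We may assume that $B$ has nonzero displacement. Indeed, append to a high power of $B$ either the block $(1)0^q$ or the block $(-1)0^q$. The two results have the same factor and different displacements, and both satisfy (4.1).

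Take the blocks $1^H0^qB^N$ and $1^H0^q(-B)^N$. They have the same limits at all times. Write their length as $T$ and their factor as $\mu=\lambda^T$. As $N\to\infty$ we have $\lambda\to\beta^{1/|B|}$, so we may fix $N$ with $\lambda\le\lambda_0$. Then $y(t+T)=\mu y(t)$, and likewise for $y'$.

Put $X=(y+y')/2$. This quantity increases by $a_t$ in step $t$ for $0\le t<H$, and is constant in the remaining steps of the period. Hence, for $0\le t\le T$,

$$X(t)=-(A_t+c),\qquad A_t=\sum_{t\le j<H}a_j,\qquad c=\frac{\mu A_0}{1-\mu}>0.$$

The sequence $h(t)=\lambda^{-t}X(t)$ is negative and $T$-periodic. We have $h(t+1)<h(t)$ for $H\le t<T$, and (4.1) gives $h(t_0)<h(0)$. So all minimizers of $h$ in a period lie in $\{1,\dots,H-1\}$.

On that set, $y-y'$ equals a constant $C$, and $C\ne0$ because $B$ has nonzero displacement. For small $\varepsilon>0$, consider

$$h(t)+\varepsilon\lambda^{-t}\bigl(y(t)-y'(t)\bigr).$$

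Its minimizers are among those of $h$. At those points the added terms $\varepsilon C\lambda^{-t}$ are distinct. It therefore has a unique minimizer $t_*$ in a period, with a negative value $-\kappa$. Take $w=(\frac12+\varepsilon)/\kappa$ and $w'=(\frac12-\varepsilon)/\kappa$. ∎

**Lemma 4.2** Under (4.1) there are a linear program $\min\{s:(x,s)\in\Omega\}$, with $s$ the only linear variable, and a starting point and initial limits, such that:

(a) Every subproblem has a unique solution.

(b) The iterates $z^k=(x^k,s^k)$ tend to the origin. The values $s^k$ decrease strictly, and equal $\lambda^k$ for large $k$, with $\lambda$ as in Lemma 4.1.

(c) The optimal value is at most $-1$.

Suppose in addition that $\varphi$ depends only on the signs of the relative steps and on which of them equal $\pm1$. Then from every feasible starting point near $z^0$, the subproblems again have unique solutions and the iterates converge to a nonoptimal point.

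*Proof.* We prescribe the iterates first and then build $\Omega$ around them. Put $K=q+T$.

*The variables.* For $g=0,\dots,T-1$, introduce a pair $(y_g,y_g')$ and put $t_g=q+g+1\le K$. Both members first perform the block $(\frac12)0^{q+g}$, of length $t_g$. They then repeat the two blocks of Lemma 4.1. Choose their initial limits and positions so that

$$(y_g^k,y_g'^k)=(y(k-t_g),\,y'(k-t_g))\qquad(k\ge t_g).$$

For $j=0,\dots,K-1$, introduce a variable $\zeta_j$ with initial limit $1$. Its relative step is $1$ in step $j$, is $\frac12$ in the other steps $0,\dots,K$, and is $0$ afterwards. Normalize its final position to zero. These variables serve only to start the process.

All these variables together form $x$. Set $s^k=\lambda^k$ for $k>K$. Then

$$z^{k+T}=\lambda^Tz^k\qquad(k>K). \tag{4.3}$$

*The supporting functions.* Define

$$\ell'_g(z)=\lambda^{t_g}(wy_g+w'y_g')+s,\qquad \ell_j(z)=c_j(\zeta_j-\zeta_j^{j+1})+s-s^{j+1}.$$

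By (4.2), for $k>K$ we have $\ell_g'(z^k)\ge0$, with equality exactly when $k-t_g\equiv t_*\pmod T$.

Now choose $s^K,c_{K-1},s^{K-1},\dots,c_0,s^0$ in this order, each positive and sufficiently large:

- Choose $s^k>s^{k+1}$ so that $\ell_g'(z^k)>0$ for all $g$, and $\ell_j(z^k)>0$ for all $j\ge k$.
- Choose $c_j$ so that $c_j(\zeta_j^{j+2}-\zeta_j^{j+1})>s^{j+1}$.

The variable $\zeta_j$ is nondecreasing and all $s^k$ are positive. So the second choice makes $\ell_j$ positive at every $z^k$ with $k\ge j+2$, and at the origin. Thus $\ell_j$ vanishes at $z^{j+1}$ and is positive at all other iterates.

*The feasible set.* Choose a vector $e$ with $s$-component $-1$ along which all $\ell_j$ and $\ell_g'$ are constant. This imposes one equation on each $\zeta_j$-component and one on each pair of components. We can therefore also require that no pair of components of $e$ be parallel to the nonzero vector $(y(t_*),y'(t_*))$. Let

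$$\Omega=\operatorname{conv}\{0,z^0,\dots,z^{K+T}\}+\{\xi e:|\xi|\le1\}.$$

By (4.3), $\Omega$ contains all the $z^k$. It contains $e$, which gives (c). Every $\ell_j$ and every $\ell_g'$ is nonnegative on $\Omega$.

*The subproblems.* Consider step $k$. If $k<K$, put $\ell=\ell_k$. If $k\ge K$, put $\ell=\ell'_g$, where $k+1-t_g\equiv t_*\pmod T$.

In either case $\ell(z^{k+1})=0$. The nonlinear variables appearing in $\ell$ have positive coefficients and take relative step $1$ in step $k$. For a pair, this is because $0\le t_*-1<H$. Hence every point $z=(x,s)\in\Omega$ within the limits around $z^k$ satisfies

$$0\le\ell(z)\le s-s^{k+1}.$$

So $z^{k+1}$ solves the subproblem. Moreover, any solution $z$ has $\ell(z)=0$ and agrees with $z^{k+1}$ in the nonlinear variables appearing in $\ell$.

If $k<K$, then $\ell(z)=0$ gives $z=z^{k+1}+\xi e$, and agreement in $\zeta_k$ forces $\xi=0$. If $k\ge K$, it gives $z=\eta z^{k+1}+\xi e$ for some $\eta$ and $\xi$. Agreement in the pair then forces $\eta=1$ and $\xi=0$. By induction the algorithm follows the prescribed iterates, which proves (a) and (b).

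*Nearby starting points.* In step $0$ only $\zeta_0$ reaches its limit, and every other relative step is $\frac12$. From a nearby feasible point, the argument above shows that the unique solution is $z^1+\xi e$, with a small $\xi$ determined by the limit on $\zeta_0$. The signs and the contacts with the limits are unchanged. Under the additional hypothesis, so are the multipliers given by $\varphi$.

Since every $\ell$ is constant along $e$, the same argument gives the later iterates $z^k+\xi e$. Their limit $\xi e$ is not optimal. ∎

**Theorem 4.3** For every shrinking step rule there are a linear program with a bounded feasible set, a feasible starting point and initial limits, for which every subproblem has a unique solution and the SLP algorithm converges to a nonoptimal point.

If the rule depends only on signs and contacts with the limits, this holds for a relatively open set of feasible starting points. If a $C^1$ function of the nonlinear variables with sufficiently small gradient is added to the objective, the iterates are unchanged and their limit is not stationary.

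*Proof.* If $A=\sum a_t<\infty$, minimize $-x$ on $[0,A+1]$, with $\alpha^0=1$ and any $x^0\in[0,1)$.

Suppose instead that $\sum a_t=\infty$. Since the rule is shrinking, some word reduces a limit by a factor smaller than $\bar\varphi^{-q}$. Appending $0^q$ gives a block with $\beta<1$. For any $\lambda_0\in(\beta^{1/|B|},1)$, condition (4.1) holds with $t_0=1$ and $H$ large. Apply Lemma 4.2.

All subproblems have the same constraint matrix, so Proposition 2.2 shows that a small added gradient leaves the iterates unchanged. The feasible descent direction at the limit also remains a descent direction. ∎

In the linear example, actual and predicted reductions agree at every step. So the theorem also applies to any method that accepts such steps and updates the limits after them by a shrinking step rule.

One might try to escape by shrinking only after a failed ratio test. To examine this, fix $\rho,\tau\in(0,1)$ and let

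$$\sigma=\frac{P(x)-P(x+d)}{\Delta R}.$$

The *algorithm with ratio test* acts as follows. If $\sigma\le0$, it rejects the step, does not record it, and multiplies all limits by $\tau$. If $\sigma>\rho$, it accepts the step and applies a step rule. Its action for $0<\sigma\le\rho$ is arbitrary.

We say that a step rule *favors persistent motion* if, for some $\gamma>0$, the numbers $a_t/\gamma^t$ lie between two positive constants and some block $B$ has factor less than $\gamma^{|B|}$. An example is the rule that doubles a limit when it is reached and otherwise leaves it alone. Zhang's common expansion $\varphi\equiv\gamma$ is not an example.

**Theorem 4.4** Suppose that a step rule favors persistent motion, and let $\rho,\tau\in(0,1)$. Then there are a convex $C^1$ objective on a polytope, a starting point and initial limits, for which the algorithm with ratio test converges to a nonoptimal point.

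*Proof.* Choose an integer $j\ge1$ with $\tau^j\bar\varphi<1-\tau$, and consider the step rule $\tilde\varphi=\tau^j\varphi$. Its limits $\tilde a_t$ along $1,1,\dots$ are of exact order $\nu^t$, where $\nu=\gamma\tau^j<1$. For this rule the block $B$ has a factor $\tilde\beta<\nu^{|B|}$.

Choose $\lambda_0\in(\tilde\beta^{1/|B|},\nu)$. For large $t_0$,

$$\sum_{t\ge t_0}\tilde a_t>\lambda_0^{t_0}\sum_{t\ge0}\tilde a_t.$$

So (4.1) holds for $\tilde\varphi$ with $H$ large. Take the linear program of Lemma 4.2 for $\tilde\varphi$. Its gains $s^k-s^{k+1}$ are of exact order $\lambda^k$, with $\lambda<\nu$.

Add a nonlinear variable $\xi$, confined to a large interval, with prescribed positions $\xi^k=-\sum_{t\ge k}\tilde a_t$ and limits $\tilde a_k$. Since $\tilde a_{t+1}/\tilde a_t\le\tau^j\bar\varphi<1-\tau$, there is $c>0$ with

$$\xi^k+\tilde a_k/\tau\ge c\,\nu^k\qquad\text{for all }k. \tag{4.4}$$

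Choose $1<p<p'$ with $\nu^{p'}<\lambda<\nu^p$. Minimize $s+f(\xi)$, where

$$f(\xi)=M\xi^p\quad(\xi\ge0),\qquad f(\xi)=|\xi|^{p'}/M\quad(\xi\le0).$$

This objective is convex and $C^1$. The subproblem separates, and at $\xi^k<0$ the variable $\xi$ takes relative step $1$.

Suppose that the algorithm is at $(z^k,\xi^k)$ with all limits equal to $\tau^{-j}$ times the prescribed ones. We start it in this state for $k=0$. We claim that for large $M$, independently of $k$, the next $j$ trials are rejected.

In each of these trials the gain in $s$ is at most $\tau^{-j}(s^k-s^{k+1})=O(\lambda^k)$, by convexity. By (4.4), $f$ increases by at least

$$Mc^p\nu^{pk}-O(\nu^{p'k})/M.$$

The increase exceeds the gain when $M$ is large, which proves the claim.

The following trial has the prescribed limits. Its predicted reduction is at least $s^k-s^{k+1}$, and its linearization error is $O(\nu^{p'k})/M$. Hence $\sigma>\rho$ for large $M$, and the algorithm moves to $(z^{k+1},\xi^{k+1})$. The update by $\varphi=\tau^{-j}\tilde\varphi$ again leaves the limits at $\tau^{-j}$ times the prescribed ones. By induction the iterates tend to the origin, which is not optimal. ∎

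## §5 The Threshold 4/5

The construction of §4 changes the active constraints at every step. We now ask what happens to a reversal rule when the active set settles down. The answer depends on whether the limits always leave room for an average of the earlier steps.

**Lemma 5.1** Consider a reversal rule with $b\ge4/5$. For any $k_0$, define

$$m^{k_0}=0,\qquad m^{k+1}=\tfrac35d^k+\tfrac25m^k.$$

Then $|m_i^k|\le\alpha_i^k$ for all $k\ge k_0$ and all nonlinear variables $i$.

*Proof.* We omit $i$ and use induction. The cases $k=k_0$ and $k=k_0+1$ follow from $\alpha^{k_0+1}\ge\frac45\alpha^{k_0}$. Let $k>k_0$. If there is no reversal in step $k$, then $|m^{k+1}|\le\alpha^k\le\alpha^{k+1}$.

If there is one, we may assume $d^k>0>d^{k-1}$. Then $m^{k+1}\ge-\frac25\alpha^k$. Since $\alpha^{k-1}\le\frac54\alpha^k$, we also have

$$m^{k+1}=\tfrac35d^k+\tfrac6{25}d^{k-1}+\tfrac4{25}m^{k-1}\le\tfrac35\alpha^k+\tfrac4{25}\cdot\tfrac54\alpha^k=\tfrac45\alpha^k\le\alpha^{k+1}.\qquad∎$$

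**Lemma 5.2** If $0<b<4/5$, there are $J\ge2$ and numbers

$$0=S_0=S_1<S_2<\dots<S_J=S_{J+1}=\dots=1$$

such that, for all $s\ge1$,

$$E_s:=(b^{-1}-1)S_{s+1}-b^{-1}S_s+b^{-2}S_{s-1}>0. \tag{5.1}$$

*Proof.* The case $s=1$ requires only $S_2>0$. For $s\ge2$, put

$$p_s=\frac{S_{s+1}}{S_s},\qquad\psi(p)=\frac{1-1/(bp)}{1-b}.$$

The remaining conditions are $p_2>1/(1-b)$, and $p_s>\psi(p_{s-1})$ for $s\ge3$. The function $\psi$ is increasing, with $\psi(b^{-2})=1$. Also

$$p-\psi(p)=\frac{b(1-b)p^2-bp+1}{b(1-b)p}.$$

The numerator has discriminant $b(5b-4)<0$. So there is $\eta>0$ with $p-\psi(p)\ge2\eta$ for all $p>0$.

Start with $p_2=2/(1-b)$. As long as $p_{s-1}\ge b^{-2}$, set $p_s=\psi(p_{s-1})+\eta$. This number lies in $[1+\eta,\ p_{s-1}-\eta]$, so eventually $p_{s-1}<b^{-2}$. From then on set $p_s=1$, which is allowed because $\psi<1$ on $(0,b^{-2})$. Finally, normalize the $S_s$. ∎

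**Theorem 5.3** Consider the SLP algorithm with a reversal rule of factor $b$, for a $C^1$ objective $F$ on a polytope and no other constraints.

(i) Let $b\ge4/5$. If $x^k\to\hat x$ and the set of constraints of $\Omega$ active at $x^k$ is eventually constant, then $\hat x$ is stationary.

(ii) Let $b<4/5$. There are a linear program, a starting point and initial limits for which every subproblem has a unique solution, the active set is constant for $k\ge1$, and the iterates converge geometrically to a nonoptimal point. Convergence to a nonstationary point persists under small changes in the equality constraints, the initial limits and the feasible starting point. It also persists when a $C^1$ function with small gradient is added to the objective.

*Proof of (i).* Let $A_I$ consist of the rows of the eventually active constraints. For large $k$ we have $A_Id^k=0$, and all other constraints of $\Omega$ are inactive at $x^{k+1}$. So $d^k$ minimizes $\nabla F(x^k)d$ on

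$$Q_k=\{d:A_Id\le0,\ |d_i|\le\alpha_i^k\ (i\le n)\}.$$

Put $c=\nabla F(\hat x)$. By Proposition 2.2, there is $k_0$ such that, for $k\ge k_0$, the step $d^k$ satisfies $A_Id^k=0$ and also minimizes $cd$ on $Q_k$.

Define $m^k$ as in Lemma 5.1. Then $m^k\in Q_k$, so $cd^k\le cm^k$, and hence $cm^{k+1}\le cm^k$. But $m^{k_0}=0$, and $m^k\to0$ because $d^k\to0$. Therefore $cm^k=0$ for all $k\ge k_0$, and in particular $cd^{k_0}=0$.

It follows that $cd\ge0$ on $Q_{k_0}$, and hence on the cone $\{d:A_Id\le0\}$. This cone contains every feasible direction at $\hat x$.

*Proof of (ii).* Take $S_s$ and $E_s$ from Lemma 5.2. Choose $T>J$ so large that $\lambda=b^{2/T}$ satisfies

$$\lambda^{-s}<1+E_s\qquad(1\le s\le T-1). \tag{5.2}$$

For $s\le J$ this holds because $\lambda\to1$ as $T\to\infty$. For $J<s<T$ it holds because $1+E_s=b^{-2}=\lambda^{-T}$.

*One group.* Take $T$ variables. Give each a type $j\in\{2,\dots,J\}$ and a weight $\pi_i>0$, so that the weights of type $j$ sum to $S_j-S_{j-1}$. For a variable of type $j$ and $0\le s\le T$, prescribe the limits

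$$\alpha_i(-s)=\begin{cases}\pi_i,&s\le j-2,\\ \pi_i/b,&s=j-1,\\ \pi_i/b^2,&s\ge j.\end{cases}$$

At time $-s$, the limits of the variables whose type is not $s$ sum to

$$(1-S_{s+1})+\frac{S_{s+1}-S_s}{b}+\frac{S_{s-1}}{b^2}=1+E_s.$$

Put $d(0)=\alpha(0)$. By (5.2), for $1\le s\le T-1$ we can choose $d(-s)$ such that

$$0<|d_i(-s)|<\alpha_i(-s),\qquad \sum_id_i(-s)=\lambda^{-s},$$

with $d_i(-s)<0$ exactly when $i$ has type $s$. The admissible choices form a nonempty relatively open subset of a hyperplane that misses the origin, so they span $\mathbb R^T$. We may therefore make $d(0),d(-1),\dots,d(1-T)$ linearly independent.

Extend the steps and limits to all integer times by $d(t+T)=b^2d(t)$ and $\alpha(t+T)=b^2\alpha(t)$. A variable of type $j$ reverses exactly at the times $-j$ and $-j+1$ modulo $T$. It never reaches its limit twice in succession. So these steps and limits obey every reversal rule with factor $b$.

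*The linear program.* Take $T$ groups. Group $g\in\{0,\dots,T-1\}$ has steps $\lambda^gd(t-g)$ and limits $\lambda^g\alpha(t-g)$. Let $D(t)$ and $\Lambda(t)$ in $\mathbb R^{T^2}$ collect all the steps and all the limits. Let $\mathcal V$ be the span of $D(0),\dots,D(T-1)$, and let $\Sigma_g$ denote summation over group $g$.

The coordinates of any one group form a coordinate system on $\mathcal V$. All the $\Sigma_g$ agree on $\mathcal V$, because $\Sigma_gD(t)=\lambda^t$.

Define $e_i=\Lambda_i(1)$ in group $0$, and $e_i=\frac12\Lambda_i(1)\operatorname{sign}D_i(0)$ in the other groups. With one additional linear variable $w$, consider

$$\max\ \Sigma_0x+Mw\quad\text{s.t.}\quad x-we\in\mathcal V,\qquad w\le1. \tag{5.3}$$

Add bounds that make the feasible set a polytope but are too remote to affect the iterates. For every $g$, the variable $w$ and the variables of group $g$ are coordinates on the subspace $\{x-we\in\mathcal V\}$. In these coordinates the objective is

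$$\Sigma_gx+(M+\Sigma_0e-\Sigma_ge)\,w.$$

Choose $M$ so that the coefficient of $w$ is positive for all $g$.

*The run.* Start at the origin with limits $\Lambda(1)$. Using the coordinates of group $0$, we see that the unique first step is $(e,1)$. It leaves the limits unchanged, and $e$ has the same signs as $D(0)$.

Suppose that at step $k\ge1$ we have $w=1$ and limits $\Lambda(k)$. The step $(D(k),0)$ is feasible. It puts group $g\equiv k\pmod T$ at its upper limits, so it is the unique solution. The next limits are then $\Lambda(k+1)$. By induction the steps are $(D(k),0)$, and they decay geometrically. At the limit, $(D(0),0)$ is a feasible improving direction.

*Stability.* Up to positive scaling, only $T+1$ different subproblems occur. In each, exactly $T+1$ inequalities are active on a subspace of dimension $T+1$. They are independent and have positive multipliers. All components of the step in $x$ are nonzero.

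These properties persist under the stated perturbations, with the same active inequalities and the same signs. The perturbed run therefore has the same reversals, so its limits still satisfy $\alpha^{k+T}=b^2\alpha^k$ for $k\ge1$. Its subproblems remain scaled copies of these finitely many, apart from the small change in the cost vector. It converges geometrically, and an improving direction remains at its limit. ∎

For $b=1/2$ one may take $J=3$ and $S_2=1/3$. Then $E_1=E_2=E_3=1/3$, and $T=15$ suffices because $4^{1/5}<4/3$. This gives an example with 225 limited variables.

The hypothesis on the active set in (i) cannot be dropped. Theorem 4.3 applies, for every $b$, to each reversal rule that is also a step rule.

Halving can be made safe in the sense of (i) by a small change: halve at a reversal only if the preceding step reached its limit. To see this, put $m^{k+1}=(d^k+m^k)/2$. If $d_i^{k-1}=-\alpha_i^{k-1}$ and $d_i^k>0$, then $m_i^k\le0$, so $|m_i^{k+1}|\le\alpha_i^k/2$. Thus the conclusion of Lemma 5.1 holds, and the proof of (i) is unchanged.

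## §6 Convergence of the Price Rule

We return to the general problem (1.1), with no assumption on active sets. Suppose that $F$ and the $G_i$ have Lipschitz gradients on $\Omega$. Then there is $L>0$ such that

$$|P(x+d)-R(x,d)|\le L\sum_{i\le n}d_i^2\qquad(x,\ x+d\in\Omega). \tag{6.1}$$

Norms below are Euclidean.

**Theorem 6.1** Assume (6.1), and run the SLP algorithm with the price rule (3.1). The primal and dual solutions of the subproblems may be chosen arbitrarily.

(i) For all $b\in(0,1)$ and $\theta>0$, we have $\sum_k\|\alpha^k\|^2<\infty$, the values $P(x^k)$ converge, and

$$\min_{k<N}\chi(x^k)=O(N^{-1/2}).$$

At least one limit point of $\{x^k\}$ is stationary. In particular, a convergent run has a stationary limit.

(ii) Suppose also that $\theta\le(1-b^2)/(4L)$, that $x^k\to\hat x$, and that for some $\kappa>0$

$$P(x)-P(\hat x)\le\kappa\operatorname{dist}\bigl(0,\partial P(x)+N_\Omega(x)\bigr)^2 \tag{6.2}$$

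for all $x\in\Omega$ near $\hat x$. Then $P(x^k)$ and the nonlinear variables converge R-linearly.

*Proof.* By (6.1),

$$P(x^{k+1})\le P(x^k)-\Delta R^k+L\|\alpha^k\|^2. \tag{6.3}$$

Sum (3.1), and use $v_i^k/(1+V_i^k)\le\log(1+V_i^k)-\log(1+V_i^{k-1})$, with $V_i^{-1}=0$. This gives

$$(1-b^2)\sum_{k\le N}\|\alpha^k\|^2\le\|\alpha^0\|^2+\theta\sum_i\log(1+V_i^N). \tag{6.4}$$

By Proposition 2.1 and (6.3),

$$\sum_iV_i^N\le\sum_{k\le N}\Delta R^k\le P(x^0)-\min_\Omega P+L\sum_{k\le N}\|\alpha^k\|^2.$$

Together with (6.4), this bounds $\sum_iV_i^N$ by a constant plus a multiple of $\sum_i\log(1+V_i^N)$. So the $V_i^N$ are bounded. Consequently $\sum\|\alpha^k\|^2$ and $\sum\Delta R^k$ are finite, and $P(x^k)$ converges by (6.3).

Let $\theta_*>0$ be a lower bound for all the numbers $\theta/(1+V_i^k)$. By (3.1),

$$\left(\frac{\alpha_i^{k+1}}{\alpha_i^k}\right)^2\ge b^2\left(1+\theta_*\frac{r_i^k}{\alpha_i^k}\right).$$

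Take logarithms and sum. Since $\alpha^N\le\alpha^0$ for large $N$, we obtain for such $N$

$$\sum_{k<N}\sum_i\log\left(1+\theta_*\frac{r_i^k}{\alpha_i^k}\right)\le2nN\log(1/b).$$

For at least half of the indices $k<N$, the inner sum is at most $4n\log(1/b)$. These indices belong to

$$\mathcal G=\{k:r_i^k\le C\alpha_i^k\text{ for all }i\},\qquad C=b^{-4n}/\theta_*.$$

For $k\in\mathcal G$, Proposition 2.1 gives $\chi(x^k)\le\Delta R^k+C\sum_i\alpha_i^k$. Hence $\sum_{k\in\mathcal G}\chi(x^k)^2<\infty$. Part (i) follows, using the compactness of $\Omega$ and the continuity of $\chi$.

For (ii), put

$$W_k=P(x^k)-P(\hat x)+\frac{2L}{1-b^2}\|\alpha^k\|^2.$$

By (3.1) and Proposition 2.1, $\|\alpha^{k+1}\|^2\le b^2\|\alpha^k\|^2+\theta\Delta R^k$. With (6.3) and the bound on $\theta$, this gives

$$W_k-W_{k+1}\ge\tfrac12\Delta R^k+L\|\alpha^k\|^2. \tag{6.5}$$

So $W_k$ decreases to zero.

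We bound $W_k$ by passing to a nearby proximal point, as in [16]. Let $\varepsilon_k=\Delta R^k+\|r^k\|^2/(4L)$. By (2.2) and (6.1),

$$P(x^k)\le P(y)+2L\|y-x^k\|^2+\varepsilon_k\qquad(y\in\Omega).$$

Let $y^k$ minimize $P(y)+3L\|y-x^k\|^2$ on $\Omega$. Its value is at most $P(x^k)$, so

$$L\|y^k-x^k\|^2\le\varepsilon_k,\qquad P(x^k)\le P(y^k)+3\varepsilon_k.$$

The optimality condition for $y^k$ gives

$$\operatorname{dist}\bigl(0,\partial P(y^k)+N_\Omega(y^k)\bigr)\le6L\|y^k-x^k\|.$$

Along $\mathcal G$ we have $\varepsilon_k\to0$, so $y^k\to\hat x$. By (6.2), for large $k\in\mathcal G$,

$$P(x^k)-P(\hat x)\le(36\kappa L+3)\,\varepsilon_k .$$

For these $k$, the number $W_k$ is therefore at most a constant times the right side of (6.5). So $W_{k+1}\le\eta W_k$ for a fixed $\eta<1$. Since $\mathcal G$ contains at least half of the first $N$ indices for large $N$, the sequence $W_k$ decays geometrically. By (6.5), so does $\|\alpha^k\|$, and (ii) follows. ∎
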